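\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\hg}{\widehat{\bm{\gamma}}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hSigma}{\widehat{\bm{\Sigma}}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A short proof of the Fan--Han theorem on the false discovery proportion under unknown dependence}
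\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When test statistics are strongly correlated, the false discovery proportion (FDP) depends on the realized values of a few common factors. Fan \& Han (2017) bounded the error made in approximating the FDP when these factors are extracted from an estimated covariance matrix. We give a shorter proof of their main theorem, with the same hypotheses and the same rate. One application of the mean value theorem expresses the error through quadratic forms in the eigenvectors, and the theorem follows because a quadratic form is Lipschitz on the unit sphere. No intermediate estimator or auxiliary lemma is needed. The proof gives a finite-sample inequality that is uniform in the threshold. From it we also obtain short proofs of the results of Fan \& Han for dependent $t$ statistics and for approximate factor models. In addition, we show that the number of factors drops out of the rate for estimators built from the sample covariance matrix.

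\medskip
\noindent\textit{Keywords:} Large-scale multiple testing, false discovery proportion, principal factor approximation, unknown covariance matrix, quadratic form
\end{abstract}

\section{Introduction}

Correlation among test statistics changes the behaviour of large-scale multiple testing procedures. The procedure of Benjamini \& Hochberg (1995) controls the false discovery rate under positive regression dependence (Benjamini \& Yekutieli, 2001), but it can fail to do so for correlated two-sided normal tests (Dobriban, 2026). Even when that rate is controlled, the false discovery proportion (FDP) of a given experiment may be far from its mean.

Efron (2007) accounted for this variation through a single dispersion variate, and Friguet, Kloareg \& Causeur (2009) through a strict factor model. For normal statistics with an arbitrary known covariance matrix, Fan, Han \& Gu (2012) introduced the Principal Factor Approximation (PFA), which conditions on the leading principal components. Fan \& Han (2017) allowed the covariance matrix to be unknown. Their main theorem bounds the error of the plug-in version of PFA by the errors in the leading eigenvalues and eigenvectors. Related work treats weaker spikes (Wang \& Fan, 2017), chi-squared statistics (Du \& Zhang, 2017), heavy tails (Fan, Ke, Sun \& Zhou, 2019) and the variance of the FDP for $t$ tests (Mei \& Jiang, 2022). We know of no proof of the theorem simpler than the original one, and we use that proof for comparison.

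The original proof is elementary, but it has several stages. It inserts an infeasible estimator of the factors between the estimate and its target. The first of the two resulting differences is split into a scale part and a location part. The scale part takes two uses of the mean value theorem and a coordinatewise bound for squared eigenvector entries. The location part takes a third use and a perturbation bound for a projection matrix. A further linearization then handles the second difference.

This paper replaces those stages by one identity. We linearize once, in all variables together, and keep the signs of the coefficients. The scale and location errors then combine into a single quadratic form for each eigenvector, so one estimate covers both. The infeasible estimator is not needed, because the true factor component is exactly a projection of the centred statistics. The basic facts we use (the mean value theorem, least squares as a projection, and the trace of a correlation matrix) all appear in Fan \& Han (2017). Our contribution is the identity that combines them.

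Section 2 defines the quantities to be compared. Section 3 states the main theorem and its consequences, and all proofs are in the Appendix. Theorems 1--4 are numbered as in Fan \& Han (2017), to whom the results are due apart from the refinements we point out. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution has density $\phi$, distribution function $\Phi$ and $\alpha$-quantile $z_\alpha$. Constants in $O(\cdot)$ are non-random, and ``$\xi=O_p(r)$ on $\mathcal E$'' means $\xi\,1_{\mathcal E}=O_p(r)$.

\section{FDP and Its Approximation}

Let $\bX_1,\dots,\bX_n$ be independent $N_p(\bmu,\bSigma)$ vectors, where $\bSigma$ is a correlation matrix. The test statistics are
\[
\bZ=\sqrt n\,\overline{\bX}=\bmu^\star+\bY,\qquad \bmu^\star=\sqrt n\,\bmu,\qquad \bY\sim N_p(0,\bSigma).
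\]
For a threshold $t\in(0,1)$, the hypothesis $\mu_i=0$ is rejected when $2\Phi(-|Z_i|)\le t$. Let $R(t)$ count all rejections, and let $V(t)$ count those in the null set $\mathcal N=\{i:\mu_i=0\}$. Then $\FDP(t)=V(t)/R(t)$.

\subsection{Principal Factor Approximation}

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\bSigma$, with orthonormal eigenvectors $\bg_1,\dots,\bg_p$. Note that $\sum_h\lambda_h=p$. Choose $k\ge1$, which may depend on $p$, and put
\[
\bB=(\lambda_1^{1/2}\bg_1,\dots,\lambda_k^{1/2}\bg_k),\qquad \bA=\sum_{h>k}\lambda_h\bg_h\bg_h^T .
\]
Write $\bY=\bB\bW+\bK$, where $\bW\sim N_k(0,\bI_k)$ and $\bK\sim N_p(0,\bA)$ are independent. Let $\bet=\bB\bW$, let $s_i$ be the squared norm of the $i$th row of $\bB$, and let $a_i=(1-s_i)^{-1/2}$. Given $\bW$, a true null $i$ is rejected with probability $g_t(\eta_i,s_i)$, where
\[
g_t(x,s)=\Phi\Big(\frac{z_{t/2}+x}{\sqrt{1-s}}\Big)+\Phi\Big(\frac{z_{t/2}-x}{\sqrt{1-s}}\Big).
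\]
This suggests approximating $\FDP(t)$ by $\FDP_{oracle}(t)=\sum_{i\in\mathcal N}g_t(\eta_i,s_i)/R(t)$. As $\mathcal N$ is unknown, the target of estimation is the larger quantity
\[
\FDP_A(t)=V_A(t)/R(t),\qquad V_A(t)=\sum_{i=1}^p g_t(\eta_i,s_i).
\]

\subsection{PFA with Estimated Covariance}

Let $\hSigma$ be a symmetric estimator of $\bSigma$, with leading eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_k>0$ and orthonormal eigenvectors $\hg_1,\dots,\hg_k$. Define $\widehat\bB$, $\widehat s_i$ and $\widehat a_i$ from these as above. The factors are estimated by least squares, $\widehat\bW=(\widehat\bB^T\widehat\bB)^{-1}\widehat\bB^T\bZ$. With $\widehat\bet=\widehat\bB\widehat\bW$, the plug-in estimator is
\[
\widehat{\FDP}_U(t)=\widehat V_U(t)/R(t),\qquad \widehat V_U(t)=\sum_{i=1}^p g_t(\widehat\eta_i,\widehat s_i).
\]
We measure the accuracy of $\hSigma$ by
\[
\epsilon_\gamma=\max_{h\le k}\|\hg_h-\bg_h\|,\qquad \epsilon_\lambda=p^{-1}\sum_{h=1}^k|\widehat\lambda_h-\lambda_h| .
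\]

\section{Main Result}

Section 3.1 contains the main theorem, which holds for an arbitrary $\hSigma$. The other subsections give applications, and its proof does not depend on them.

\subsection{Accuracy of the Plug-in Estimator}

\begin{theorem}\label{thm1}
Let $\mathcal E$ be the event on which
\begin{itemize}
\item[(C1)] $R(t)^{-1}=O(p^{-(1-\theta)})$, where $\theta\ge0$;
\item[(C2)] $\epsilon_\gamma=O(p^{-\kappa})$, where $\kappa>0$;
\item[(C3)] $\epsilon_\lambda=O(p^{-\nu})$, where $\nu>0$;
\item[(C4)] $a_i\le\tau$ and $\widehat a_i\le\tau$ for all $i$, where $\tau$ is a finite constant.
\end{itemize}
Then, on $\mathcal E$,
\begin{equation}\label{rate}
|\widehat{\FDP}_U(t)-\FDP_A(t)|=O_p\Big(p^\theta\big(p^{-\nu}+kp^{-\kappa}+\|\bmu^\star\|p^{-1/2}\big)\Big).
\end{equation}
More precisely, almost surely on the event (C4), for all $t$,
\begin{equation}\label{finite}
\frac{|\widehat V_U(t)-V_A(t)|}{p}\le \tau\frac{\|\bmu^\star\|}{\sqrt p}+\tau^2\epsilon_\lambda+2\Big(\tau k\frac{\|\bY\|}{\sqrt p}+\tau^2\Big)\epsilon_\gamma .
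\end{equation}
\end{theorem}

Statement \eqref{rate} is Theorem 1 of Fan \& Han (2017), with $\tau$ the larger of their two constants in (C4). As there, $k$ may grow with $p$, no eigenvalue gap is assumed, and $\hSigma$ may depend on $\bZ$ in any way. The three terms of \eqref{finite} are the costs of ignoring the signals, of estimating the eigenvalues and of estimating the eigenvectors. They correspond to the three terms of identity \eqref{key} in the Appendix.

For normal data, any function of the sample covariance matrix is independent of $\bZ$. For such estimators the same identity gives a better rate.

\begin{proposition}\label{prop1}
If $(\hg_1,\dots,\hg_k)$ is independent of $\bZ$, then \eqref{rate} holds with $p^{-\kappa}$ in place of $kp^{-\kappa}$.
\end{proposition}

\subsection{Unknown Marginal Variances}

When the marginal variances are unknown, one uses $T_i=Z_i/\widehat\sigma_i$, where $\widehat\sigma_i^2$ is the unbiased sample variance of coordinate $i$. These statistics are scale invariant, so we may still take $\bSigma$ to be a correlation matrix. In this subsection, $R(t)$ and $V(t)$ count the rejections of the two-sided level-$t$ Student tests with $n-1$ degrees of freedom. Let $\widehat{\FDP}_{U,G}(t)$ be the plug-in estimator with $\bT=(T_1,\dots,T_p)^T$ in place of $\bZ$.

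\begin{theorem}\label{thm2}
Suppose that $p^{-1}(\sum_{h>k}\lambda_h^2)^{1/2}=O(p^{-\delta})$ for some $\delta>0$. Then, on $\mathcal E$,
\begin{align}
|\FDP_{oracle}(t)-\FDP(t)|&=O_p\Big(p^\theta\big(p^{-\delta/2}+n^{-1/2}\big)\Big),\label{t1}\\
|\widehat{\FDP}_{U,G}(t)-\FDP_A(t)|&=O_p\Big(p^\theta\big(p^{-\nu}+kp^{-\kappa}+\|\bmu^\star\|p^{-1/2}+n^{-1/2}\big)\Big).\label{t2}
\end{align}
\end{theorem}

The original proof of \eqref{t1} expands bivariate $t$ probabilities and uses an inequality for Student quantiles. We avoid both by comparing each $t$ test with the $z$ test of the same level. For \eqref{t2}, we treat $\bT-\bZ$ as part of the signal in \eqref{finite}.

\subsection{Conditions in Operator Norm}

\begin{theorem}\label{thm3}
Suppose that $\lambda_h-\lambda_{h+1}\ge d_p>0$ for all $h\le k$, and let $r_p>0$ be non-random. On any event on which (C1) and (C4) hold and $\|\hSigma-\bSigma\|=O_p(d_pr_p)$,
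\[
|\widehat{\FDP}_U(t)-\FDP_A(t)|=O_p\Big(p^\theta\big(kr_p+\|\bmu^\star\|p^{-1/2}\big)\Big).
\]
\end{theorem}

Theorem 3 of Fan \& Han (2017) is the case in which $r_p$ is a negative power of $p$. We deduce it from Theorem~\ref{thm1} as they do, with the simplification suggested by Yu, Wang \& Samworth (2015).

\subsection{Approximate Factor Model}

Suppose that $\bSigma=\mathbf L\mathbf L^T+\bSigma_u$, where $\|\bSigma_u\|$ is bounded and $p^{-1}\mathbf L^T\mathbf L$ converges to a $k\times k$ matrix with distinct positive eigenvalues. These conditions follow from the assumptions of Fan \& Han (2017) for this model. By Weyl's inequality, there is a constant $c>0$ such that, for large $p$,
\begin{equation}\label{gap}
\lambda_h-\lambda_{h+1}\ge cp\qquad(h\le k).
\end{equation}

The POET estimator of Fan, Liao \& Mincheva (2013) starts from $\bS=n^{-1}\sum_l(\bX_l-\overline\bX)(\bX_l-\overline\bX)^T$. Let $\mathbf e_l=(e_{1l},\dots,e_{pl})^T$ be the component of $\bX_l-\overline\bX$ orthogonal to the first $k$ eigenvectors of $\bS$, and put
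\[
c_{ij}=\frac1n\sum_{l=1}^n e_{il}e_{jl},\qquad v_{ij}^2=\frac1n\sum_{l=1}^n(e_{il}e_{jl}-c_{ij})^2,\qquad \omega_p=p^{-1/2}+\sqrt{\frac{\log p}{n}} .
\]
POET keeps the first $k$ spectral components of $\bS$ and thresholds the remainder $(c_{ij})$ at the levels $C\omega_pv_{ij}$, for a constant $C$. An admissible thresholding rule moves no entry by more than its level, so
\begin{equation}\label{poet}
|(\hSigma_{\rm POET}-\bS)_{ij}|\le C\omega_pv_{ij}.
\end{equation}
Let $\widehat{\FDP}_{\rm POET}(t)$ be the plug-in estimator based on $\hSigma_{\rm POET}$.

\begin{theorem}\label{thm4}
In the setting of Section 2, assume \eqref{gap}. On the event that (C1) and (C4) hold,
\[
|\widehat{\FDP}_{\rm POET}(t)-\FDP_A(t)|=O_p\Big(p^\theta\big(k\omega_p+\|\bmu^\star\|p^{-1/2}\big)\Big).
\]
\end{theorem}

The rate in Theorem 4 of Fan \& Han (2017) has one more term, which involves the sparsity of $\bSigma_u$, and their proof relies on the convergence theory of POET. Our proof uses only property \eqref{poet} of the estimator.

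\section{Appendix}

\noindent\textbf{Proof of Theorem \ref{thm1}:}
Let $\bP=\sum_{h\le k}\bg_h\bg_h^T$ and $\widehat\bP=\sum_{h\le k}\hg_h\hg_h^T$ be the orthogonal projections onto the leading eigenvectors. Least squares gives $\widehat\bet=\widehat\bP\bZ$. Also $\bP\bB=\bB$, and $\bP\bK=0$ almost surely because $\bP\bA=0$. Hence
\begin{equation}\label{proj}
\bet=\bP\bY,\qquad \widehat\bet=\widehat\bP\bmu^\star+\widehat\bP\bY .
\end{equation}

With $a=(1-s)^{-1/2}$ and $y_\pm=a(z_{t/2}\pm x)$,
\[
\partial_xg_t=a\{\phi(y_+)-\phi(y_-)\},\qquad \partial_sg_t=\tfrac12a^2\{y_+\phi(y_+)+y_-\phi(y_-)\}.
\]
Since $\phi(y)$ and $|y|\phi(y)$ lie in $[0,1]$, these derivatives are bounded by $\tau$ and $\tau^2$ on the half-plane $s\le1-\tau^{-2}$. By (C4), that half-plane contains every $(\eta_i,s_i)$ and $(\widehat\eta_i,\widehat s_i)$. The mean value theorem therefore gives numbers $|u_i|\le\tau$ and $|D_i|\le\tau^2$ such that
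\[
\widehat V_U(t)-V_A(t)=\sum_{i=1}^pu_i(\widehat\eta_i-\eta_i)+\sum_{i=1}^pD_i(\widehat s_i-s_i).
\]

Put $\bu=(u_1,\dots,u_p)^T$, $\bD=\mathrm{diag}(D_1,\dots,D_p)$ and $\bM_h=\bu\bY^T+\lambda_h\bD$. By definition, $\bu^T\bP\bY=\sum_{h\le k}\bg_h^T\bu\bY^T\bg_h$ and $\sum_iD_is_i=\sum_{h\le k}\lambda_h\bg_h^T\bD\bg_h$, and likewise for $\widehat\bP$ and $\widehat s_i$. So \eqref{proj} turns the last display into
\begin{equation}\label{key}
\widehat V_U(t)-V_A(t)=\bu^T\widehat\bP\bmu^\star+\sum_{h=1}^k(\widehat\lambda_h-\lambda_h)\,\hg_h^T\bD\hg_h+\sum_{h=1}^k\big(\hg_h^T\bM_h\hg_h-\bg_h^T\bM_h\bg_h\big).
\end{equation}
As $\|\bu\|\le\tau\sqrt p$ and $\|\bD\|\le\tau^2$, the first two terms are at most $\tau\sqrt p\,\|\bmu^\star\|$ and $\tau^2p\,\epsilon_\lambda$ in absolute value. The $h$th summand of the third term equals $(\hg_h-\bg_h)^T\bM_h\hg_h+\bg_h^T\bM_h(\hg_h-\bg_h)$, so that term is bounded by
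\[
2\epsilon_\gamma\sum_{h=1}^k\|\bM_h\|\le2\epsilon_\gamma\big(k\tau\sqrt p\,\|\bY\|+\tau^2p\big).
\]
This proves \eqref{finite}. Finally, $E\|\bY\|^2=p$ gives $\|\bY\|/\sqrt p=O_p(1)$, and \eqref{rate} follows from (C1)--(C3). \eop

\noindent\textbf{Proof of Proposition \ref{prop1}:}
The factor $k$ comes only from the part $\bu\bY^T$ of the matrices $\bM_h$, whose total contribution to \eqref{key} is $\bu^T(\widehat\bP-\bP)\bY$. By independence,
\[
E\big\{\|(\widehat\bP-\bP)\bY\|^2\mid\hg_1,\dots,\hg_k\big\}=\sum_{j\le k}\lambda_j\|(\bI-\widehat\bP)\bg_j\|^2+\sum_{j>k}\lambda_j\|\widehat\bP\bg_j\|^2 .
\]
The first sum is at most $p\epsilon_\gamma^2$, since $\|(\bI-\widehat\bP)\bg_j\|\le\|\bg_j-\hg_j\|$. So is the second, since $\lambda_j\le p/k$ for $j>k$ and
\[
\sum_{j>k}\|\widehat\bP\bg_j\|^2=\sum_{j>k}\sum_{h\le k}(\hg_h^T\bg_j)^2=\sum_{h\le k}\|(\bI-\bP)\hg_h\|^2\le k\epsilon_\gamma^2 .
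\]
By Markov's inequality and $\|\bu\|\le\tau\sqrt p$, the contribution is $O_p(p^{1-\kappa})$ on $\mathcal E$. \eop

\noindent\textbf{Proof of Theorem \ref{thm2}:}
All the numerators lie in $[0,p]$, so both claims are trivial for $n\le3$. Let $n\ge4$. The variable $(n-1)\widehat\sigma_i^2$ is $\chi^2_{n-1}$ and is independent of $\bZ$, so
\begin{equation}\label{mom}
E(\widehat\sigma_i-\widehat\sigma_i^{-1})^2=1-2+\frac{n-1}{n-3}=\frac2{n-3}.
\end{equation}
We shall use that $|1-y^{-1}|$ and $|\log y|$ are both at most $|y-y^{-1}|$ for $y>0$.

The derivation of \eqref{finite} used nothing about $\bmu^\star$ except $\bZ=\bmu^\star+\bY$. It therefore applies with $\bT$ in place of $\bZ$ and $\bmu^\star+\bT-\bZ$ in place of $\bmu^\star$. By \eqref{mom}, $E\|\bT-\bZ\|^2\le2(p+\|\bmu^\star\|^2)/(n-3)$, and \eqref{t2} follows.

For \eqref{t1}, fix $i\in\mathcal N$. Let $z>0$ and $q>0$ be the critical values of the two-sided normal and Student tests of level $t$, and put
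\[
G_i=\{|Z_i|\ge z\},\qquad G_i'=\{|Z_i|\ge z\widehat\sigma_i\},\qquad G_i''=\{|Z_i|\ge q\widehat\sigma_i\}.
\]
The events $G_i'$ and $G_i''$ are nested, and $P(G_i'')=t=P(G_i)$. Hence
\[
P(G_i'\triangle G_i'')=|P(G_i')-P(G_i)|\le P(G_i\triangle G_i').
\]
The density of $\log|Z_i|$ is at most $\sup_y2y\phi(y)<1/2$. Conditioning on $\widehat\sigma_i$ and using \eqref{mom}, we get
\[
P(G_i\triangle G_i'')\le2P(G_i\triangle G_i')\le E|\log\widehat\sigma_i|\le\sqrt{2/(n-3)} .
\]
Thus $V(t)=\sum_{i\in\mathcal N}1_{G_i''}$ differs from $V_Z=\sum_{i\in\mathcal N}1_{G_i}$ by $O_p(pn^{-1/2})$.

It remains to compare $V_Z$ with $E(V_Z\mid\bW)$, which is the numerator of $\FDP_{oracle}(t)$. This is the known normal case (Fan, Han \& Gu, 2012; see also Azriel \& Schwartzman, 2015), and we include a standard argument. The inequality of Gebelein (1941) states that if $\xi_1,\xi_2$ are jointly normal, each $N(0,1)$, with correlation $\rho$, then
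\[
|\mathrm{cov}\{f_1(\xi_1),f_2(\xi_2)\}|\le|\rho|\,\{\mathrm{var}f_1(\xi_1)\,\mathrm{var}f_2(\xi_2)\}^{1/2}
\]
for all square-integrable $f_1,f_2$. Given $\bW$, apply it to $a_iK_i$ and $a_jK_j$, whose correlation is $a_ia_jA_{ij}$. The $a_i$ are non-random, so they are at most $\tau$ unless $\mathcal E$ is empty. Therefore
\[
\mathrm{var}(V_Z\mid\bW)\le\tau^2\sum_{i,j}|A_{ij}|\le\tau^2p\,\|\bA\|_F=O(p^{2-\delta}).
\]
Chebyshev's inequality and (C1) now give \eqref{t1}. \eop

\noindent\textbf{Proof of Theorem \ref{thm3}:}
The estimator does not depend on the signs of the $\hg_h$, so we may assume $\hg_h^T\bg_h\ge0$. For symmetric matrices, Weyl's inequality (Horn \& Johnson, 1990) and the variant of the Davis--Kahan theorem in Yu, Wang \& Samworth (2015) state that
\[
|\widehat\lambda_h-\lambda_h|\le\|\hSigma-\bSigma\|,\qquad 
\|\hg_h-\bg_h\|\le\frac{2^{3/2}\|\hSigma-\bSigma\|}{\min(\lambda_{h-1}-\lambda_h,\lambda_h-\lambda_{h+1})},
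\]
where $\lambda_0=\infty$ and the denominator is assumed positive. Since $d_p\le\lambda_1\le p$, we obtain $\epsilon_\lambda=O_p(kr_p)$ and $\epsilon_\gamma=O_p(r_p)$. Substituting these in \eqref{finite} and using (C1) gives the result. \eop

\noindent\textbf{Proof of Theorem \ref{thm4}:}
By \eqref{poet} and $v_{ij}^2\le n^{-1}\sum_le_{il}^2e_{jl}^2$,
\[
\|\hSigma_{\rm POET}-\bS\|_F^2\le\frac{C^2\omega_p^2}n\sum_{l=1}^n\|\mathbf e_l\|^4\le\frac{C^2\omega_p^2}n\sum_{l=1}^n\|\bX_l-\overline\bX\|^4 .
\]
The coordinates of $\bX_l-\overline\bX$ are centred normal with variance at most one, so the right side has mean at most $3C^2\omega_p^2p^2$. Since $n\bS$ is Wishart with $n-1$ degrees of freedom,
\[
E\|\bS-\bSigma\|_F^2=\sum_{i,j}\frac{(n-1)(1+\Sigma_{ij}^2)+\Sigma_{ij}^2}{n^2}\le\frac{2p^2}n .
\]
Hence $\|\hSigma_{\rm POET}-\bSigma\|\le\|\hSigma_{\rm POET}-\bSigma\|_F=O_p(p\,\omega_p)$, and Theorem~\ref{thm3} applies with $d_p=cp$ and $r_p=\omega_p$. \eop

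\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azriel, D. \& Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \textit{J. Am. Statist. Ass.}, \textbf{110}, 1217--1228.

Benjamini, Y. \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \textit{J. R. Statist. Soc.} B, \textbf{57}, 289--300.

Benjamini, Y. \& Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \textit{Ann. Statist.}, \textbf{29}, 1165--1188.

Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Du, L. \& Zhang, C. (2017). Estimation of false discovery proportion in multiple testing: from normal to chi-squared test statistics. \textit{Electron. J. Statist.}, \textbf{11}, 1048--1091.

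Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \textit{J. Am. Statist. Ass.}, \textbf{102}, 93--103.

Fan, J. \& Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. \textit{J. R. Statist. Soc.} B, \textbf{79}, 1143--1164. arXiv:1305.7007.

Fan, J., Han, X. \& Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \textit{J. Am. Statist. Ass.}, \textbf{107}, 1019--1035.

Fan, J., Ke, Y., Sun, Q. \& Zhou, W.-X. (2019). FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. \textit{J. Am. Statist. Ass.}, \textbf{114}, 1880--1893.

Fan, J., Liao, Y. \& Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \textit{J. R. Statist. Soc.} B, \textbf{75}, 603--680.

Friguet, C., Kloareg, M. \& Causeur, D. (2009). A factor model approach to multiple testing under dependence. \textit{J. Am. Statist. Ass.}, \textbf{104}, 1406--1415.

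Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \textit{Z. Angew. Math. Mech.}, \textbf{21}, 364--379.

Horn, R. A. \& Johnson, C. R. (1990). \textit{Matrix Analysis}. Cambridge University Press.

Mei, M. \& Jiang, Y. (2022). Asymptotic uncertainty of false discovery proportion for dependent $t$-tests. arXiv:2207.01619.

Wang, W. \& Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \textit{Ann. Statist.}, \textbf{45}, 1342--1374. arXiv:1502.04733.

Yu, Y., Wang, T. \& Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \textit{Biometrika}, \textbf{102}, 315--323.

\endgroup
\end{document}
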